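# The steady-state gap of finite-memory policies for infinite-horizon stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The B² algorithm of Nannicini, Traversi and Wolfler Calvo obtains primal bounds from constant-state policies. We determine how much can be gained by letting the state depend on the last $m$ scenarios. We assume finitely many i.i.d. scenarios, a polytope of states, and a finite cost for every transition, and we measure the excess cost per stage as the discount factor tends to one. This gap is at most $LR/(m+1)$, where $L$ is a Lipschitz constant of the stage cost and $R$ is the radius of the polytope, and the bound is attained. On each fixed instance the gap is $o(1/m)$. No better rate holds for all instances with real data, even with one state variable and two scenarios. We also give one explicit rational instance, with four state variables and three scenarios, whose gap is $m^{-1-o(1)}$. On this instance the lower bound extends to all polynomial decision rules of degree $m$ in the entire history.

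**Keywords** Stochastic Programming · Decision Rules · Lower Bounds

## 1 Introduction

A cutting plane method for an infinite-horizon stochastic linear program needs a primal bound in order to stop. Simulation covers only finitely many stages, so the remaining ones must be assigned to a policy whose cost is known in closed form. The B² algorithm of Nannicini, Traversi and Wolfler Calvo [15] uses a *constant-state* policy, which returns the system to the same state after every stage. Its authors identify this step as a limitation: on their rebalancing instances they stop at gaps of 45–50%, which they attribute mainly to the primal bound.

Constant-state policies are the first level of a hierarchy. A *window policy with memory $m$* chooses the state as a fixed function of the last $m$ scenarios. Its cost has the same kind of closed form, and the best such policy is found by one finite linear program (LP). Let $\gamma_m$ be its excess cost per stage as the discount factor $\delta$ tends to one. Up to a term bounded independently of $\delta$, the closed-form cost exceeds the optimal cost-to-go by $\gamma_m/(1-\delta)$. The decay of $\gamma_m$ therefore measures how far this kind of primal bound can be improved.

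We study this decay for problems with finitely many i.i.d. scenarios, in which the states form a polytope and every transition has finite cost. We first prove that

$$\gamma_m\le \frac{LR}{m+1},\qquad \sum_{m\ge0}(m+1)\gamma_m^2\le 2L^2R^2,$$

where $L$ is a Lipschitz constant of the stage cost and $R$ is the radius of the polytope. Neither the dimension nor the number of scenarios appears, and no mixing condition is needed. Both constants are best possible when the dimension is unrestricted.

The second inequality implies that $\gamma_m=o(1/m)$ on every fixed instance. Since an instance has only finitely many constraints, one might expect much more, such as geometric decay. Two examples rule this out.

- The first has one state variable, two scenarios and one real parameter. Given any sequence $\epsilon_m\to0$, a suitable parameter gives $\gamma_m\ge\epsilon_m/m$ for infinitely many $m$.
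- The second has rational data and satisfies $\gamma_m\ge m^{-1}e^{-O(\sqrt{\log m})}$ for *all* $m\ge2$. This bound also holds for time-dependent polynomial decision rules of degree $m$, which may look arbitrarily far into the past.

Section 2 defines the problem and the policy classes. Section 3 proves the upper bounds and their tightness. Sections 4 and 5 analyze the two examples, and Section 6 concludes. We first review related work.

**Literature review.** Iteration bounds for infinite-horizon dual dynamic programming are given in [11,14]. They are exponential in the state dimension and grow with $1/(1-\delta)$. Restricting the form of the policy is a standard alternative to approximating the value function. Examples are affine rules [4], polynomial rules [3,5], and sums of functions of a few consecutive scenarios [10]. As in [7], we restrict only the state variables. We are not aware of earlier sharp rates for these hierarchies on stationary stochastic LPs.

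Short windows are known to give exponentially small errors under stability hypotheses, in linear control [2] and in partially observed control [12]. Our examples show that linear constraints and one-step controllability do not replace such hypotheses. The closest result in spirit to our upper bound is the $O(1/m)$ bound of [16] for *prediction* from a window, which rests on the chain rule for mutual information. In our setting consecutive decisions are coupled, and the cost of forgetting must be controlled as well.

Several tools are classical. We use Jensen's inequality as in aggregation bounds [18], and the summation in Theorem 1 is Knopp's inequality for harmonic means [13]. We compare policies through supporting prices, as in turnpike theory [9]. The dynamics of Section 4 is the reflected random walk of [8], studied further in [1]. Testing a walk on the circle against a nearly resonant character is also standard, see [17].

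## 2 Problem formulation and assumptions

At stage $t\ge1$ a scenario $\omega_t\in K$ is observed, and then an action $x_t$ and a state $y_t$ are chosen. The problem of [15] is

$$
\begin{aligned}
\text{(IHLP)}\qquad \min\quad & \mathbb E\sum_{t\ge1}\delta^{t-1}(c^\top x_t+h^\top y_t)\\
& Ax_t-Ty_{t-1}+Gy_t\ge b_{\omega_t},\qquad Dx_t\ge d_{\omega_t},\qquad Wy_t\ge w_{\omega_t}.
\end{aligned}
$$

We omit the deterministic initial stage and take $y_0$ as given. Let $Q_k(y,y')$ be the least cost of a stage that moves from $y$ to $y'$ in scenario $k$. We assume the following throughout.

(A1) $K$ is finite, and the $\omega_t$ are i.i.d. with probabilities $p_k>0$.

(A2) The admissible states form a polytope $Y$, the same in every scenario, and $y_0\in Y$.

(A3) $Q_k(y,y')$ is finite for all $k\in K$ and $y,y'\in Y$.

Assumptions (A2)–(A3) are stronger than the growth and recourse conditions of [15]. They hold for the rebalancing problem of that paper, on the simplex of bike allocations. They also hold for its production planning problem if the backlog is capped and every item can be produced.

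Each $Q_k$ is convex and piecewise linear. We let $L$ be a common Euclidean Lipschitz constant of the functions $Q_k(y,\cdot)$, and $R$ the radius of a ball containing $Y$.

Conversely, any finite family of convex piecewise linear functions on $Y\times Y$ comes from an instance of (IHLP). Minimize a scalar action that is bounded below by all their affine pieces, and let the right-hand side in scenario $k$ relax the pieces of the other functions by a large constant. This preserves rationality, so we describe our examples through the functions $Q_k$.

A *policy* is a sequence $y_t=y_t(\omega_1,\dots,\omega_t)\in Y$. Its normalized cost is

$$J_\delta=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E\,Q_{\omega_t}(y_{t-1},y_t).$$

Let $J^*_\delta$ be the infimum over policies, and put $g^*=\liminf_{\delta\uparrow1}J^*_\delta$. We often use the following consequence of summation by parts, valid for every bounded sequence $\Psi_t$:

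$$\Big\|(1-\delta)\sum_{t\ge1}\delta^{t-1}(\Psi_t-\Psi_{t-1})\Big\|\le2(1-\delta)\sup_t\|\Psi_t\|.\tag{1}$$

A *window policy with memory $m$* has $y_t=f(\omega_{t-m+1},\dots,\omega_t)$ for all $t>m$, where $f:K^m\to Y$. After the initial stages its expected stage cost is constant. The least such cost is the value of the "Window LP"

$$\text{(WLP-}m\text{)}\qquad g_m=\min_{f:K^m\to Y}\ \mathbb E\,Q_{\omega_{m+1}}\big(f(\omega_1,\dots,\omega_m),f(\omega_2,\dots,\omega_{m+1})\big).$$

The case $m=0$ gives the best constant-state policy.

A policy has *degree $m$* if each $y_t$ is a sum of functions, each depending on at most $m$ of $\omega_1,\dots,\omega_t$. These functions may vary with $t$ and $\delta$. The class contains the window policies with memory $m$, and all policies whose states are polynomials of degree at most $m$ in the observed right-hand sides. Let $J_\delta^m$ be the infimum of $J_\delta$ over this class. The two gaps that we study are

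$$\gamma_m=g_m-g^*,\qquad \tilde\gamma_m=\liminf_{\delta\uparrow1}J_\delta^m-g^*.$$

Both are nonincreasing in $m$, and $0\le\tilde\gamma_m\le\gamma_m$.

A standard argument relates $\gamma_m$ to a fixed discount factor. The optimal cost-to-go satisfies $V_\delta(y)=\sum_kp_k\min_{y'}\{Q_k(y,y')+\delta V_\delta(y')\}$, see [6]. Its oscillation is therefore at most $B=\max Q-\min Q$. For any policy,

$$\mathbb E\,Q_{\omega_t}(y_{t-1},y_t)\ge\mathbb E[V_\delta(y_{t-1})-V_\delta(y_t)]+(1-\delta)\mathbb E V_\delta(y_t),$$

with equality for a policy that attains the minima. Averaging over $t$ with a second discount factor tending to one, and using (1), places $g^*$ between $(1-\delta)\min V_\delta$ and $(1-\delta)\max V_\delta$. Hence $J_\delta^*\to g^*$, and for every $\delta$ and $y$,

$$\Big|\frac{g_m}{1-\delta}-V_\delta(y)-\frac{\gamma_m}{1-\delta}\Big|\le B.$$

## 3 Convergence of window policies

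### 3.1 An upper bound on the gap

We condition a nearly optimal policy on the last $j$ scenarios. By convexity, this does not increase the cost as long as the window grows by one scenario at each stage.

**Lemma 1** *There are maps $f_j:K^j\to Y$, $j\ge0$, such that*

$$f_j(w)=\sum_{k\in K}p_kf_{j+1}(k,w)\qquad(w\in K^j),\tag{2}$$

$$\mathbb E\,Q_{\omega_{j+1}}\big(f_j(\omega_1,\dots,\omega_j),f_{j+1}(\omega_1,\dots,\omega_{j+1})\big)\le g^*.\tag{3}$$

*Proof* Take a sequence $\delta\uparrow1$ and corresponding policies with $J_\delta\to g^*$. For each of them define

$$f_j^\delta(w)=(1-\delta)\sum_{i\ge0}\delta^i\,\mathbb E[\,y_{i+j}\mid(\omega_{i+1},\dots,\omega_{i+j})=w\,]\in Y.$$

The vector $\sum_kp_kf^\delta_{j+1}(k,w)$ averages the same conditional expectations, shifted by one index. By (1), the maps $f_j^\delta$ satisfy (2) up to an error $O(1-\delta)$.

Next, $\omega_{i+j+1}$ is independent of the history up to stage $i+j$. Thus $(f_j^\delta(w),f_{j+1}^\delta(w,k))$ is the average, with weights $(1-\delta)\delta^i$, of

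$$\mathbb E[(y_{i+j},y_{i+j+1})\mid(\omega_{i+1},\dots,\omega_{i+j+1})=(w,k)].$$

By Jensen's inequality, the left-hand side of (3) for these maps is at most

$$(1-\delta)\sum_{i\ge0}\delta^i\,\mathbb E\,Q_{\omega_{i+j+1}}(y_{i+j},y_{i+j+1})=J_\delta+O(j(1-\delta)).$$

Each $f_j^\delta$ lies in a finite product of copies of $Y$. A diagonal subsequence therefore converges for every $j$, and its limit satisfies (2) and (3). □

A window of fixed length must also discard its oldest scenario. Averaging over window lengths spreads this loss over orthogonal increments.

**Theorem 1** *Under* (A1)–(A3),

$$\gamma_m\le\frac{LR}{m+1}\quad(m\ge0),\qquad\sum_{m\ge0}(m+1)\gamma_m^2\le2L^2R^2.$$

*In particular, $m\gamma_m\to0$.*

*Proof* Extend $(\omega_t)$ to a two-sided i.i.d. sequence, and put $f_{j,t}=f_j(\omega_{t-j+1},\dots,\omega_t)$. By (2), $(f_{j,t})_{j\ge0}$ is a martingale with values in $Y$. Its increments are orthogonal, so their variances $\theta_j=\mathbb E\|f_{j+1,t}-f_{j,t}\|^2$ satisfy $\sum_j\theta_j\le R^2$.

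Given nonnegative weights $\lambda_0,\dots,\lambda_m$ with sum one, set

$$y_t=\sum_{j=0}^m\lambda_jf_{j,t},\qquad \hat y_t=\sum_{j=0}^m\lambda_jf_{j+1,t}.$$

The first formula defines a window policy with memory $m$. Convexity and (3) give $\mathbb E\,Q_{\omega_t}(y_{t-1},\hat y_t)\le g^*$. Therefore

$$\gamma_m\le L\,\mathbb E\|\hat y_t-y_t\|\le L\Big(\sum_{j=0}^m\lambda_j^2\theta_j\Big)^{1/2}.$$

Equal weights give the first claim. For the second, take $\lambda_j=2(j+1)/((m+1)(m+2))$. Then

$$\sum_{m\ge0}(m+1)\gamma_m^2\le L^2\sum_{j\ge0}(j+1)^2\theta_j\sum_{m\ge j}\frac4{(m+1)(m+2)^2}\le2L^2\sum_{j\ge0}\theta_j,$$

because the inner summand is at most $2/(m+1)^2-2/(m+2)^2$. Finally, monotonicity gives

$$\tfrac14(m+1)^2\gamma_m^2\le\sum_{i\ge m/2}(i+1)\gamma_i^2\longrightarrow0.\qquad\square$$

### 3.2 Tightness over all instances

If the instance may depend on the range of $m$, Theorem 1 cannot be improved, even by policies of degree $m$.

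**Proposition 1** *Let $\theta_0,\dots,\theta_M>0$ have sum at most one. There is an instance satisfying* (A1)–(A3), *with two scenarios, $M+1$ state variables and $L=R=1$, such that*

$$\tilde\gamma_m\ge\psi_m:=\Big(\sum_{j=0}^m\theta_j^{-1}\Big)^{-1/2}\qquad(0\le m\le M).$$

*Proof* Let $K=\{-1,1\}$ be equiprobable, and let $Y=\prod_{j=0}^M[-\sqrt{\theta_j},\sqrt{\theta_j}]$. Write $u(j)=y(j)/\sqrt{\theta_j}$ for the rescaled coordinates, with the convention $u(-1)=1$. Put $e(j)=u'(j)-k\,u(j-1)$ and

$$Q_k(y,y')=\max_{0\le m\le M}\ \psi_m\sum_{j=0}^m|e(j)|.$$

By the Cauchy–Schwarz inequality we may take $L=1$. A transition of cost zero is always available, so $g^*=0$.

Consider a policy of degree $m$. For $t>m$ let $\chi=\omega_{t-m}\cdots\omega_t$. Unrolling the definition of $e$ gives

$$|u_t(m)-\chi|\le\sum_{j=0}^m|e_{t-m+j}(j)|.$$

A function of at most $m$ scenarios is orthogonal to the product $\chi$ of $m+1$ independent signs. Hence $\mathbb E[\chi(\chi-u_t(m))]=1$, and so $\sum_j\mathbb E|e_{t-m+j}(j)|\ge1$. Multiplying by $(1-\delta)\delta^{t-1}\psi_m$ and summing over $t>m$ yields $J_\delta\ge\psi_m\delta^m$. □

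Three choices of $\theta$ are of interest.

- Equal $\theta_j=1/(M+1)$ give $\tilde\gamma_M=\gamma_M=1/(M+1)$. The first bound of Theorem 1 is therefore attained.
- Let $S=\sum_{j\le M}1/(j+1)$ and $\theta_j=1/(S(j+1))$. Then $\sum_{m\le M}(m+1)\psi_m^2=(2/S)\sum_{m\le M}1/(m+2)$, which tends to $2$ as $M\to\infty$. The second constant is therefore best possible.
- Let $\epsilon_0\ge\dots\ge\epsilon_M>0$ satisfy $\sum_m(m+1)\epsilon_m^2\le1$, and put $\theta_j=\frac12\sum_{j/2\le i\le M}\epsilon_i^2$. Then $\sum_j\theta_j\le1$, and $\theta_j\ge(m+1)\epsilon_m^2/4$ for $j\le m$. Thus $\tilde\gamma_m\ge\epsilon_m/2$ for all $m\le M$.

All these instances are solved exactly by a window of length $M+1$. They say nothing about the decay on a fixed instance, which we consider next.

## 4 A slow instance with one state variable

Fix an irrational $\alpha\in(0,1)$. Let $Y=[0,1]$, let $K=\{\alpha,1-\alpha\}$ be equiprobable, and write $a_+=\max\{a,0\}$. The "Reflected Walk" instance is

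$$\text{(RW-}\alpha\text{)}\qquad Q_k(y,y')=y'+4\big(|y-k|-y'\big)_+.$$

It minimizes the state subject to a penalized constraint $y_t\ge|y_{t-1}-\omega_t|$. When $q\alpha$ is close to an integer, $\cos(2\pi qy_t)$ decorrelates slowly along any good policy. A window policy, in contrast, decorrelates completely in $m$ stages.

**Lemma 2** *Let $m,q\ge1$ be integers and put $h=1-\cos(2\pi q\alpha)$. If $mh\le1/2$, then* (RW-$\alpha$) *has $\gamma_m\ge h/(100q^2)$.*

*Proof* Put $F_t=|y_{t-1}-\omega_t|$. Since $\mathbb E\omega_t=1/2$, every policy satisfies

$$\mathbb EF_t^2=\mathbb Ey_{t-1}^2-\mathbb Ey_{t-1}+\mathbb E\omega_1^2.\tag{4}$$

Applying (1) and (4) to the policy $y_t=F_t$ gives $g^*\le\mathbb E\omega_1^2$.

Now run an optimal solution of (WLP-$m$) on a two-sided scenario sequence, so that $(y_t)$ is stationary. By (4),

$$\gamma_m\ge g_m-\mathbb E\omega_1^2=\mathbb E\big[y_t^2-F_t^2+4(F_t-y_t)_+\big]\ge\mathbb E|y_t^2-F_t^2|.$$

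The last step uses $F_t+y_t\le2$.

Let $\varphi(y)=\cos(2\pi qy)$. For $y\ge0$ we have $|\varphi'(y)|\le4\pi^2q^2y$. Hence

$$\mathbb E|\varphi(y_t)-\varphi(F_t)|\le2\pi^2q^2\gamma_m=:h\zeta.$$

Since $\varphi$ is even and 1-periodic, the mean of $\varphi(F_t)$ given the scenarios before stage $t$ is $(1-h)\varphi(y_{t-1})$. Stationarity then gives $|\mathbb E\varphi(y_0)|\le\zeta$.

Repeat this argument with $2q$ in place of $q$. The error bound becomes $4h\zeta$, and $1-\cos(4\pi q\alpha)=2h(2-h)\ge2h$. Thus $|\mathbb E\cos(4\pi qy_0)|\le2\zeta$, which implies $\mathbb E\varphi(y_0)^2\ge1/2-\zeta$.

For $t\ge1$ we also have

$$\mathbb E[\varphi(y_t)\varphi(y_0)]\ge(1-h)\,\mathbb E[\varphi(y_{t-1})\varphi(y_0)]-h\zeta.$$

We iterate this $m$ times and use $(1-h)^m\ge1/2$. Since $y_m$ and $y_0$ are independent,

$$\zeta^2\ge\mathbb E[\varphi(y_m)\varphi(y_0)]\ge\tfrac12\big(\tfrac12-\zeta\big)-\tfrac12\zeta=\tfrac14-\zeta.$$

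This forces $\zeta>1/5$. Therefore $\gamma_m>h/(10\pi^2q^2)\ge h/(100q^2)$. □

**Theorem 2** *For every positive sequence $\epsilon_m\to0$ there is an irrational $\alpha\in(0,1)$ such that* (RW-$\alpha$) *has $\gamma_m\ge\epsilon_m/m$ for infinitely many $m$.*

*Proof* For integers $q,N\ge1$ choose an integer $M_{q,N}\ge N$ such that $\epsilon_m\le1/(400q^2)$ for all $m\ge M_{q,N}$. Let

$$U_N=\Big\{\alpha\in(0,1):\ 0<1-\cos(2\pi q\alpha)<\frac1{2M_{q,N}}\ \text{ for some }q\Big\}.$$

This set is open. It is also dense, because it contains a punctured neighborhood of every rational in $(0,1)$. By Baire's theorem, some irrational $\alpha$ belongs to every $U_N$.

Given $N$, take the corresponding $q$ and $h$, and put $m=\lfloor1/(2h)\rfloor$. Then $m\ge M_{q,N}\ge N$ and $1/(4m)\le h\le1/(2m)$. Lemma 2 gives $\gamma_m\ge1/(400mq^2)\ge\epsilon_m/m$. □

## 5 A slow instance with rational data

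Theorem 2 uses an irrational number, holds along a subsequence, and concerns only window policies. We now remove these three restrictions, at the price of a subpolynomial factor.

The instance stores an infinite string of signs as the digits of one variable. Digit $j$ has size $4^{1-j}$ and is rewritten only after $j^2$ consecutive occurrences of a rare scenario. Its lifetime thus grows much faster than its size shrinks. During that lifetime it is multiplied by fresh random signs, which a rule of low degree cannot follow. The main task is to enforce this behavior with fixed linear costs.

### 5.1 Description of the instance

Let $K=\{0,-1,1\}$, with $p_0=p:=1/50$ and $p_{\pm1}=49/100$. The state is

$$y=(u,z,v,s)\in Y=[-2,2]\times[0,2]\times[0,1]^2,\qquad y_0=(4/3,0,1,1).$$

The variable $u$ holds the digits, $z$ is a deferred payment, and $(v,s)$ is a clock. The stage cost is $120\,C+P$, with a clock part $C$ and a digit part $P$. In scenario $k=\pm1$,

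$$C=|v'-1|+|s'-1|,\qquad P=\big|u'-ku-\tfrac43(1-s)\big|.$$

In scenario $0$, the cost $120\,C+P$ is minimized over two actions $\beta,r\in[0,1]$, subject to $\beta\ge2v-1$ and $r\ge s+2v-2$, where

$$
\begin{aligned}
C={}&\beta+r+\big|v'-2v+2\beta-\tfrac14r\big|+\big|s'-s+\tfrac34r\big|,\\
P={}&\big(z-4(1-\beta)\big)_++\big(|u'-u|-r\big)_+\\
&+(z-z'-4\beta)_++\big(|u+u'|-z'-4(1-\beta)\big)_+.
\end{aligned}
$$

The choice $\beta=r=1$ is always feasible. We therefore obtain finite, convex, piecewise linear functions $Q_k$ with rational coefficients, and (A1)–(A3) hold. We call this instance (DIG), for "Digits".

We next define a reference policy. Let $\nu_t$ be the number of consecutive zeros ending at stage $t$, with $\nu_0=0$, and let $\ell_t=\lfloor\sqrt{\nu_t}\rfloor$. Stage $t$ is a *stop* if $\omega_t\ne0$, a *$j$-tick* if $\nu_t=j^2$ with $j\ge1$, and *idle* otherwise.

Define digits $\xi_{j,t}\in\{-1,1\}$ for $j>\ell_t$ as follows. Initially all digits equal $1$. Scenario $0$ leaves them unchanged, except that a $j$-tick discards digit $j$. At a stop,

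$$\xi_{j,t}=1\quad(1\le j\le\ell_{t-1}),\qquad\xi_{j,t}=\omega_t\,\xi_{j,t-1}\quad(j>\ell_{t-1}).$$

The reference state has

$$\bar u_t=\sum_{j>\ell_t}4^{1-j}\xi_{j,t},\qquad\bar s_t=4^{-\ell_t},\qquad\bar v_t=2^{\,\nu_t+1-(\ell_t+1)^2}.$$

We set $\bar z_t=0$ initially and at stops, $\bar z_t=\bar z_{t-1}$ at idle stages, and $\bar z_t=|\bar u_{t-1}+\bar u_t|$ at ticks. At a $j$-tick we have $|\bar u_t|\le4^{1-j}/3$. With $\xi=\xi_{j,t-1}$, it follows that

$$\bar u_t=\bar u_{t-1}-4^{1-j}\xi,\qquad\bar z_t=\xi(\bar u_{t-1}+\bar u_t)\le5/3.\tag{5}$$

Before a tick $\bar v_{t-1}=1$, and we take the actions $(\bar\beta_t,\bar r_t)=(1,\bar s_{t-1})$. Before an idle stage $\bar v_{t-1}\le1/2$, and we take $(\bar\beta_t,\bar r_t)=(0,0)$. These actions are feasible. Substitution shows that the resulting costs are $\bar C_t=\bar\beta_t+\bar r_t$ and $\bar P_t=\bar z_{t-1}$ at ticks, and that both are zero at all other stages.

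### 5.2 The cost of leaving the reference policy

Fix any policy, with minimizing actions $\beta_t,r_t$ and costs $C_t,P_t$. Its clock error is $\Lambda_t=|v_t-\bar v_t|+|s_t-\bar s_t|$. The error that the clock passes to the digit part is

$$\Xi_t=\begin{cases}|\beta_t-\bar\beta_t|+|r_t-\bar r_t|&\text{if }\omega_t=0,\\ |s_{t-1}-\bar s_{t-1}|&\text{otherwise.}\end{cases}$$

**Lemma 3** *For every $t\ge1$,* $\ \mathbb E[C_t-\bar C_t]\ge\frac1{10}\mathbb E\,\Xi_t+\frac14\mathbb E[\Lambda_t-\Lambda_{t-1}]$.

*Proof* Suppose $\omega_t=0$. Since $\bar\beta_t\in\{0,1\}$, the slacks

$$\eta'=\beta_t-\bar\beta_t(2v_{t-1}-1),\qquad\eta''=r_t-\bar\beta_t(s_{t-1}+2v_{t-1}-2)$$

are nonnegative. They vanish for the reference policy. Hence $\beta_t-\bar\beta_t$ differs from $\eta'$ by at most $2\Lambda_{t-1}$, and the same holds for $r_t-\bar r_t$ and $\eta''$.

Let $\eta'''$ be the sum of the two absolute values in $C_t$, and put $\eta_t=\eta'+\eta''+\eta'''$. Then

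$$C_t-\bar C_t\ge\eta_t-4\Lambda_{t-1},\qquad\Xi_t\le\eta'+\eta''+4\Lambda_{t-1},$$

$$\Lambda_t\le\eta'''+2\Lambda_{t-1}+2\,\Xi_t\le2\eta_t+10\Lambda_{t-1}.$$

At a stop, put $\eta_t=C_t=\Lambda_t$, and note that $\Xi_t\le\Lambda_{t-1}$. Because $\omega_t$ is independent of $\Lambda_{t-1}$, we obtain

$$\mathbb E[C_t-\bar C_t]-\tfrac14\mathbb E[\Lambda_t-\Lambda_{t-1}]\ge\tfrac12\mathbb E\eta_t+\big(\tfrac14-\tfrac{13}2p\big)\mathbb E\Lambda_{t-1},$$

$$\mathbb E\,\Xi_t\le\mathbb E\eta_t+(1+3p)\,\mathbb E\Lambda_{t-1}.$$

The two coefficients of $\mathbb E\Lambda_{t-1}$ are $0.12$ and $1.06$, and the claim follows. □

Let $P_t^\circ$ be obtained from $P_t$ by replacing $\beta_t,r_t,s_{t-1}$ with their reference values. Then $|P_t-P_t^\circ|\le12\,\Xi_t$.

Put $\Delta_t=u_t-\bar u_t$ and $\Gamma_t=z_t-\bar z_t$. The new error made at stage $t$ is

$$e_t=\begin{cases}\Delta_t-\Delta_{t-1}&\text{if }\omega_t=0,\\ \Delta_t-\omega_t\Delta_{t-1}&\text{otherwise.}\end{cases}$$

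With $a_j=p^{2j+1}$, define prices for $u$ and $z$, and a potential:

$$\lambda_t=2\sum_{j>\ell_t}a_j\xi_{j,t},\qquad\mu_t=p^{(\ell_t+1)^2-\nu_t},\qquad\Phi_t=\lambda_t\Delta_t+\mu_t\Gamma_t.$$

The price $\mu_t$ is the probability that the current run reaches its next tick, when $z$ must be paid. This is how fixed coefficients produce a different price for each digit. We have $0<\mu_t\le p$ and $|\lambda_t|\le a_{\ell_t}/2\le p/2$.

**Lemma 4** *For every $t\ge1$,* $\ \mathbb E[P_t^\circ-\bar P_t]+\mathbb E[\Phi_t-\Phi_{t-1}]\ge\frac12\mathbb E[a_{\ell_t}|e_t|]$.

*Proof* Define

$$X_t=\begin{cases}\mu_{t-1}\Gamma_{t-1}/p&\text{if }\omega_t=0,\\ 2\omega_t\Delta_{t-1}\sum_{j=1}^{\ell_{t-1}}a_j&\text{otherwise.}\end{cases}$$

Its mean given $\omega_1,\dots,\omega_{t-1}$ is $\mu_{t-1}\Gamma_{t-1}$. It therefore suffices to prove the pointwise inequality

$$P_t^\circ-\bar P_t+\Phi_t\ge\lambda_{t-1}\Delta_{t-1}+X_t+\tfrac12a_{\ell_t}|e_t|.\tag{6}$$

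*Stop.* Here $P_t^\circ-\bar P_t=|e_t|$, $\Gamma_t\ge0$, and $\lambda_t=\omega_t\lambda_{t-1}+2\sum_{j=1}^{\ell_{t-1}}a_j$. Thus $\lambda_t\Delta_t=\lambda_{t-1}\Delta_{t-1}+X_t+\lambda_te_t$. Since $|e_t|+\lambda_te_t\ge|e_t|/2$, (6) follows.

*Idle stage.* Here $\lambda_t=\lambda_{t-1}$, $\mu_t=\mu_{t-1}/p$, and

$$P_t^\circ-\bar P_t\ge|e_t|+(\Gamma_{t-1}-\Gamma_t)_+.$$

Since $\mu_t\le1$, we have $\mu_t\Gamma_t+(\Gamma_{t-1}-\Gamma_t)_+\ge\mu_t\Gamma_{t-1}=X_t$. Together with $\lambda_t\Delta_t=\lambda_{t-1}\Delta_{t-1}+\lambda_te_t$, this gives (6).

*$j$-tick.* Write $\xi=\xi_{j,t-1}$. Now $X_t=\Gamma_{t-1}$, $\mu_t=a_j$, and $\lambda_{t-1}=\lambda_t+2a_j\xi$. By (5), $u_t-u_{t-1}=e_t-\bar r_t\xi$, so $|u_t-u_{t-1}|-\bar r_t\ge-\xi e_t$. Consequently,

$$P_t^\circ-\bar P_t\ge\Gamma_{t-1}+(-\xi e_t)_++\big(|u_{t-1}+u_t|-z_t\big)_+.$$

Using (5) again,

$$a_j\Gamma_t+\big(|u_{t-1}+u_t|-z_t\big)_+\ge a_j\big(|u_{t-1}+u_t|-\bar z_t\big)\ge a_j\xi(2\Delta_{t-1}+e_t).$$

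The left-hand side of (6) is therefore at least

$$X_t+\lambda_{t-1}\Delta_{t-1}+\lambda_te_t+a_j\xi e_t+(-\xi e_t)_+.$$

The last two terms sum to at least $a_j|e_t|$, because $a_j\le1/2$. Since $|\lambda_t|\le a_j/2$, (6) holds. □

Multiply the inequality of Lemma 3 by $120$ and add that of Lemma 4. The term $12\,\mathbb E\,\Xi_t$ pays for replacing $P_t^\circ$ by $P_t$. The remaining differences involve $30\Lambda_t-\Phi_t$, which is at most $61$ in absolute value. The reference policy costs at least $J^*_\delta$, so (1) shows that every policy satisfies

$$J_\delta-J_\delta^*\ge\frac{1-\delta}2\sum_{t\ge1}\delta^{t-1}\,\mathbb E[a_{\ell_t}|e_t|]-122(1-\delta).\tag{7}$$

### 5.3 The lower bound

It remains to show that a rule of low degree must make errors whenever a digit lives for a long time.

**Theorem 3** *There is an absolute constant $c_0$ such that the instance* (DIG) *satisfies*

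$$\gamma_m\ge\tilde\gamma_m\ge\frac{\exp\big(-c_0\sqrt{\log(m+2)}\big)}{m+1}\qquad\text{for all }m\ge0.$$

*Consequently, both gaps are $m^{-1-o(1)}$.*

*Proof* Put $H=2(m+1)$, and let $j\ge1$ be the least integer with $Hp^{j^2}\le1/2$. For $t>j^2$, let $\mathcal E_t$ be the event that:

- stage $t$ is a stop, and the preceding $j^2$ scenarios are zeros;
- stages $t+1,\dots,t+H$ contain at least $m+1$ stops and no $j^2$ consecutive zeros.

The two conditions are independent. By Markov's inequality for the number of zeros and a union bound for the runs, the second fails with probability at most $2p+1/2$. Hence

$$\Pr(\mathcal E_t)\ge p^{j^2}(1-p)\big(\tfrac12-2p\big)\ge\tfrac25p^{j^2}.$$

Let $\mathcal Z$ be the $\sigma$-algebra generated by the positions of all zeros. It contains every $\mathcal E_t$. Given $\mathcal Z$, the scenarios at the stops are independent uniform signs.

Fix a policy of degree $m$. On $\mathcal E_t$, let $\chi$ be the product of the signs at the stops in $(t,t+H]$. It has more than $m$ factors, so

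$$\mathbb E[\chi\,u_{t+H}\mid\mathcal Z]=0.$$

Given $\mathcal Z$, every reference digit is the product of a fixed, possibly empty, set of signs. Its conditional correlation with $\chi$ is therefore $0$ or $1$. On $\mathcal E_t$, digit $j$ is set to $1$ at stage $t$ and is not discarded by stage $t+H$, so $\xi_{j,t+H}=\chi$. It follows that

$$\mathbb E[\chi\,\Delta_{t+H}\mid\mathcal Z]\le-4^{1-j}.$$

On the other hand, the definition of $e_\tau$ gives

$$|\chi\,\Delta_{t+H}-\omega_t\Delta_{t-1}|\le\sum_{\tau=t}^{t+H}|e_\tau|.$$

Nonanticipativity gives $\mathbb E[\omega_t\Delta_{t-1}\mid\mathcal Z]=0$. Also $\ell_\tau<j$ for $t\le\tau\le t+H$. We conclude that

$$\sum_{\tau=t}^{t+H}\mathbb E[a_{\ell_\tau}|e_\tau|\mid\mathcal Z]\ge a_j4^{1-j}\qquad\text{on }\mathcal E_t.\tag{8}$$

The intervals $[t,t+H]$ for which $\mathcal E_t$ occurs are disjoint. Indeed, suppose that $\mathcal E_t$ and $\mathcal E_{t'}$ both occur with $t<t'\le t+H$. Stage $t$ is a stop, so the $j^2$ zeros before $t'$ lie in $(t,t+H]$, contrary to $\mathcal E_t$.

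We may therefore sum (8) over $t$ and substitute in (7). Taking the infimum over policies of degree $m$ gives

$$J^m_\delta-J_\delta^*\ge\tfrac15\,a_j4^{1-j}p^{j^2}\,\delta^{H+j^2}-122(1-\delta).$$

By the choice of $j$, we have $p^{(j-1)^2}>1/(4(m+1))$. Letting $\delta\uparrow1$, we obtain

$$\tilde\gamma_m\ge\frac{(p^4/4)^j}{5(m+1)},\qquad j<1+\sqrt{\frac{\log(4m+4)}{\log50}}.$$

This proves the lower bound. The last assertion follows by combining it with Theorem 1. □

## 6 Conclusions

Under (A1)–(A3), the constant-state bound of [15] extends to a convergent hierarchy of closed-form primal bounds. Its worst-case gap per stage is exactly $LR/(m+1)$, and $o(1/m)$ is the best rate that holds on every fixed instance with real data. For a single rational instance, a steady-state gap of $\epsilon$ requires memory or polynomial degree $\epsilon^{-1+o(1)}$. The corresponding Window LP then has $\exp(\epsilon^{-1+o(1)})$ variables.

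The constants in Theorem 3 are large, and we make no claim about the rate on the test problems of [15]. One quantitative question remains open. Theorem 1 excludes a lower bound of order $1/(m\sqrt{\log m})$ for all large $m$. We do not know whether a single instance can have gap at least $1/(m\log^c m)$ for some $c$ and all large $m$.
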